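# The limit of kernel tuning in graph-based semi-supervised learning for large dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Couillet computed the accuracy of Laplacian semi-supervised learning on large dimensional Gaussian mixtures for a fixed radial kernel $f$ and a normalization exponent $\alpha$, and found the heat kernel deficient. We determine the best accuracy obtainable by tuning both. The kernel may depend on the dimension $p$ and vary on any scale down to that of the fluctuations of the pairwise distances. For two classes that differ at the critical rates in mean, trace and covariance shape, we prove an explicit lower bound on the error and construct a kernel that attains it. The bound holds for log-convex and log-concave kernels, and for kernels of any shape at almost all values of the traces. It rests on a rigidity phenomenon: unless $\alpha\to-1$ and the kernel is asymptotically exponential, the classifier uses only the norm of the vector to be classified. Up to a vanishing correction, the optimal kernel is a heat kernel of bandwidth $\sigma^2\asymp p^{-1/2}$. It can be nearly perfect where fixed kernels are near chance. Yet for equal means it needs about $3.09$ times as many labels as a quadratic statistic.

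## 1. Introduction

Graph-based semi-supervised learning joins data $x_i\in\mathbb R^p$ by edges of weight $W_{ij}=f(\|x_i-x_j\|^2/p)$ and extends the known labels harmonically (Zhu et al., 2003). Its variants differ by the power $\alpha$ of the degrees used for normalization, with $\alpha=-1$ giving the PageRank method (Avrachenkov et al., 2012). The user must choose $f$ and $\alpha$.

Mai and Couillet (2018) studied this choice when the sample size is proportional to $p$. The normalized squared distances then lie within about $p^{-1/2}$ of a common value $\tau$, and $f$ can be expanded around $\tau$ as in Couillet and Benaych-Georges (2016). They found that $\alpha$ must be close to $-1$. They also found that the heat kernel $f(z)=e^{-z/2\sigma^2}$ misses differences between the covariance traces, because it satisfies $f''f=f'^2$. They left aside the joint optimization of $f$ and $\alpha$. In a sequel, Mai and Couillet (2021) work under the condition $\operatorname{tr}(C_1-C_2)^2=O(\sqrt p)$, and this quantity is absent from their formula for the accuracy of the Laplacian method.

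A difference of covariances of this size can be detected by other means. It is seen by quadratic inner-product kernels (Tiomoko Ali et al., 2018; Kammoun and Couillet, 2023), and by inner-product kernels in the scaling of Cheng and Singer (2013), as shown by Liao and Couillet (2019). A radial kernel faces an additional obstacle. It depends on the norms of the data, and when the traces differ, the norms produce a term about $\sqrt p$ times larger than the signal from the means and shapes. Lower bounds on the error of arbitrary algorithms are known for identity covariances (Lelarge and Miolane, 2019), but they do not tell what the best pair $(f,\alpha)$ achieves.

This article answers that question for two classes. The findings are the following.

- The dominant norm term cancels only when $\alpha\to-1$ and the kernel is *asymptotically exponential*, apart from exceptional kernels matched to the values of the traces. In the other cases the classifier ignores means and covariance shapes.
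- For asymptotically exponential kernels, the error is bounded below by an explicit function of one parameter, the inverse bandwidth. An inverse power kernel with exponent of order $\sqrt p$ *attains the bound*.
- Whenever the covariance shapes differ, the optimum is *strictly better* than that of fixed kernels and *strictly worse* than that of a quadratic statistic.

It is known that the heat kernel turns norms into row and column factors which a normalization can remove, and that self-loops should then be deleted (El Karoui and Wu, 2016; Landa et al., 2021). Our contributions are the converse, which says that the algorithm is forced to use this mechanism, and the exact optimum that results.

*Notations:* $\Phi$ is the standard Gaussian distribution function, and $Z,Z'$ are independent standard Gaussian variables. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one. The constants $B,c>0$ may change from line to line.

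## 2. The optimization framework

The data are $x_0,x_1,\dots,x_n$, with classes $y_i\in\{+1,-1\}$. The indices $1,\dots,n$ are split into a labelled set $L$ and an unlabelled set $U$, which contain $n_{[l]\pm}$ and $n_{[u]\pm}$ points of each class. We call $x_1,\dots,x_n$ the training data. The vector $x_0$ is one more unlabelled point, on which the error is measured. Its class $y_0$ is uniform, so the error is the average of the two class errors.

Let $W_{ij}=f(\|x_i-x_j\|^2/p)$ for $i\ne j$, and $d_i=\sum_jW_{ij}$. Put $\tilde y_j=y_jn/(2n_{[l]y_j})$ for $j\in L$ and $\tilde y_j=0$ otherwise, so that $\sum_j\tilde y_j=0$. The algorithm solves

$$
H_l=d_l^{\alpha}\tilde y_l\quad(l\in L),\qquad \sum_jW_{ij}(H_i-H_j)=0\quad(i\notin L),\tag{1}
$$

and predicts $\hat y_0=\operatorname{sign}H_0$. We write $\mathrm{Err}=\mathbb P(\hat y_0\neq y_0)$.

This is the algorithm of Mai and Couillet (2018), including their correction for class sizes. In their notation, $H$ is proportional to $D^\alpha(\hat F_{\cdot1}-\hat F_{\cdot2})$. Multiplying $W$ or $H$ by a positive constant does not change the prediction.

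## 3. Model and Theoretical Results

### 3.1 Model and Assumptions

Given the classes, the $x_i\sim\mathcal N(y_i\mu,C_{y_i})$ are independent, with $C_\pm=C\pm\Delta$. Taking opposite means loses no generality, since $W$ is translation invariant.

**Assumption 1 (Growth rate).** We have $n\asymp p$, $n_{[l]\pm}/n\to c_{[l]\pm}>0$ and $n_{[u]\pm}/n\to c_{[u]\pm}>0$. The norms $\|C_\pm\|$ and $\|C_\pm^{-1}\|$ are bounded, $\operatorname{tr}C\Delta=O(\sqrt p)$, and

$$
\|\mu\|^2\to m,\qquad \frac{\operatorname{tr}\Delta}{\sqrt p}\to t\neq0,\qquad \frac{\operatorname{tr}\Delta^2}{\sqrt p}\to\kappa,
$$

$$
\mu^{\mathsf T}C_\pm\mu\to q,\qquad s_p:=\frac{\operatorname{tr}C^2}p\to s,\qquad \frac p4\Big(\frac1{n_{[l]+}}+\frac1{n_{[l]-}}\Big)\to\frac1r .
$$

Thus $m$, $t$ and $\kappa$ measure the differences in mean, trace and shape. For balanced labels, $r$ is the number of labels per dimension. We set $c_\pm=c_{[l]\pm}+c_{[u]\pm}$.

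Both $f=f_p$ and $\alpha=\alpha_p$ may depend on $p$ and on the parameters of the model. We describe the kernel near a point $\tau_p$ such that $(\operatorname{tr}C-p\tau_p/2)/\sqrt p$ has a finite limit $t_0$. The pair $(t_0,t)$ locates the two traces relative to the kernel.

**Assumption 2 (Kernel function).** We have $\alpha_p\to\alpha\in\mathbb R$, $f_p>0$, and $W_{ii}=w_pf_p(\tau_p)$ with $w_p$ bounded. For $|u|\le\log p$,

$$
f_p(\tau_p+u/\sqrt p)=f_p(\tau_p)\exp\big(\varepsilon_p\varphi_p(u)\big).
$$

Here $0<\varepsilon_p\to\varepsilon\in[0,\infty)$, and the $\varphi_p:\mathbb R\to\mathbb R$ are locally Lipschitz with $\varphi_p(0)=0$. For some constant $B_0$ and almost every $u$,

$$
\varepsilon_p|\varphi_p'(u)|\le B_0,\qquad|\varphi_p'(u)|\le B_0e^{B_0|u|},\qquad\varphi_p'(u)\to\varphi'(u),
$$

where the *profile* $\varphi=\lim\varphi_p$ is not identically zero.

For lower bounds it is enough that every subsequence have a further subsequence satisfying the assumption. In this sense it covers the following families.

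1. **Fixed kernels** that are $C^2$ near $\tau=\lim\tau_p$, with $(f'(\tau),f''(\tau))\ne(0,0)$. Take $\varepsilon_p=|f'(\tau_p)|/\sqrt p+1/p$. Then $\varepsilon=0$, and $\varphi$ is linear or quadratic.
2. **Mixtures of heat kernels** with bandwidths $\sigma^2\ge c/\sqrt p$, arbitrary $p$-dependent weights, and no self-loops. Take $\varepsilon_p=|(\log f_p)'(\tau_p)|/\sqrt p$. Then $\varphi$ is convex. Every continuous radial kernel that is positive definite in all dimensions is a mixture of heat kernels and a constant (Schoenberg, 1938).
3. **Rescaled kernels** $g(\sqrt p(z-\tau_p))$, with $\log g$ Lipschitz and nonconstant, and no self-loops.

We say that the algorithm is *of heat type* if $\varphi$ is linear and $\alpha=-1$. We then put $\beta=-2\varepsilon\varphi'(0)$, so that

$$
f_p(\tau_p+u/\sqrt p)/f_p(\tau_p)\to e^{-\beta u/2}.
$$

A heat kernel of bandwidth $\sigma^2$ has $\beta=\lim 1/(\sigma^2\sqrt p)$. A fixed kernel with $f'(\tau)\ne0$ has $\beta=0$.

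### 3.2 Main Theoretical Results

The centered norm $\psi(x)=(\|x\|^2-p\tau_p/2)/\sqrt p$ has limiting law $\mathcal N(t_0\pm t,2s)$ in the two classes. The best classifier based on this Gaussian variable has error $\Phi(-\theta_{\rm N})$, where

$$
\theta_{\rm N}=|t|/\sqrt{2s}.
$$

Our first result says that most choices of $(f,\alpha)$ can do no better.

**Proposition 1.** *Let Assumptions 1–2 hold, and suppose the algorithm is not of heat type. Assume either that*

*(a) $\varphi$ is convex or concave, or that*

*(b) $(t_0,t)$ lies outside a Lebesgue-null set determined by $\varepsilon,\varphi,\alpha,s,c_\pm$.*

*Then there is a continuous function $h$ with isolated zeros such that $\hat y_0=\operatorname{sign}h(\psi(x_0))$ with high probability. In particular, $\liminf\mathrm{Err}\ge\Phi(-\theta_{\rm N})$.*

Under (a), the kernel may be tuned with full knowledge of the model. Under (b), it may have any shape.

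To treat algorithms of heat type, define

$$
m_\beta=m+\frac{\beta\kappa}2,\qquad v_\beta=q+\frac{e^{s\beta^2}-1}{r\beta^2},\qquad\theta(\beta)=\sqrt{\frac{t^2}{2s}+\frac{m_\beta^2}{v_\beta}},\qquad\theta_\star=\max_{\beta\ge0}\theta(\beta),\tag{2}
$$

with $v_0=q+s/r$. The maximum exists because $\theta\ge\theta_{\rm N}$ and $\theta(\beta)\to\theta_{\rm N}$ at infinity. Also, $\theta(\beta)\le\theta(|\beta|)$.

**Theorem 2.** *Let Assumptions 1–2 hold. An algorithm of heat type satisfies $\liminf\mathrm{Err}\ge\Phi(-\theta(\beta))$. Hence, under (a) or (b), every choice of $(f_p,\alpha_p)$ satisfies*

$$
\liminf\mathrm{Err}\ge\Phi(-\theta_\star).
$$

The next result shows that the bound is exact.

**Theorem 3.** *Let Assumption 1 hold, and fix $\beta>0$ and $a>0$. Take $\tau_p=\frac2p\operatorname{tr}C$, $W_{ii}=0$, and a positive kernel given in a fixed neighborhood of $\tau_p$ by*

$$
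f_p(z)=\big(1+2a(z-\tau_p)\big)^{-\beta\sqrt p/(4a)}.\tag{3}
$$

*Take $\alpha_p=-1+b/\sqrt p$, where*

$$
b=\frac2t\cdot\frac{\sum_{y=\pm1}c_{[l]y}\,e^{-y\beta t/2}\big(a\beta st-y(m_\beta+at^2)\big)}{\sum_{y=\pm1}c_y\,e^{-y\beta t/2}}.\tag{4}
$$

*Then*

$$
\mathrm{Err}\to\Phi\left(-\frac{m_\beta+at^2}{\sqrt{v_\beta+2a^2st^2}}\right).
$$

*If $m_\beta>0$, the choice $a=v_\beta/(2sm_\beta)$ makes this limit equal to $\Phi(-\theta(\beta))$.*

**Corollary 4.** *Under Assumption 1, the infimum of the limiting error over all $(f_p,\alpha_p)$ satisfying Assumption 2 and (a) is $\Phi(-\theta_\star)$. If $\kappa>0$, the infimum is attained, and every sequence attaining it is of heat type with $\beta\neq0$.*

*Proof.* The kernel (3) satisfies Assumption 2 with $\varepsilon_p=1$ and $\varphi(u)=-\beta u/2$. The first claim therefore follows from Theorems 2 and 3, letting $\beta\to0$ or $a\to\infty$ if necessary. Now let $\kappa>0$. If $m>0$, then $\theta'(0)>0$. If $m=0$, then $\theta(\beta)>\theta(0)$ for all $\beta\ne0$. In both cases $\theta_\star>\theta(0)\ge\theta_{\rm N}$, and the remaining claims follow from the three results above. ∎

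## 4. Consequences

### 4.1 Gain over fixed kernels

The fixed kernels of Section 3.1 have $\varepsilon=0$, so their limiting error is at least $\Phi(-\theta(0))$, whatever $\alpha$. This bound does not involve $\kappa$. It applies in particular to kernels with $f'(\tau)=0$, which Mai and Couillet (2018) single out for separating covariances of equal trace.

The gain from a $p$-dependent kernel can be as large as possible. Take $\mu=0$ and $C=I_p$. Let $\Delta$ be diagonal, with the entries $tp^{-1/2}\pm\sqrt\kappa\,p^{-1/4}$ in equal numbers. For $r=1$, $t=1/2$ and $\kappa=6$, fixed kernels have limiting error at least $36\%$, while (3) attains $0.73\%$. For small $t$ and large $\kappa$, these two errors approach $1/2$ and $0$.

### 4.2 Choice of $f$ and optimality of the heat kernel

When $\kappa>0$, Corollary 4 shows that an optimal decreasing kernel agrees asymptotically, on the range of typical distances, with a heat kernel of bandwidth $\sigma^2=1/(\beta\sqrt p)$, where $\beta$ maximizes (2).

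This refines the condition $f''f>f'^2$ of Mai and Couillet (2018). The kernel (3) satisfies it by a vanishing margin:

$$
\frac{f_p''f_p}{f_p'^2}=1+\frac{4a}{\beta\sqrt p}.
$$

This margin is enough to give the norm its optimal weight in the decision. By Proposition 1, a convexity of $\log f_p$ that survives in the profile makes the norm override everything else.

### 4.3 The cost of a radial kernel

The proofs show that an algorithm of heat type combines $\psi(x_0)$ with the statistic $\sum_l\tilde y_le^{\beta\xi_{0l}}$, where $\xi_{0l}=x_0^{\mathsf T}x_l/\sqrt p$. The terms of degree one and two in the exponential suffice to detect the means and shapes.

Replacing the exponential by $\xi+\beta\xi^2/2$ replaces $v_\beta$ by the smaller number $q+(s+s^2\beta^2/2)/r$; see Lemma 7. By the Cauchy–Schwarz inequality, the supremum over $\beta$ then becomes

$$
\theta_{\rm Q}^2=\frac{t^2}{2s}+\frac{m^2}{q+s/r}+\frac{r\kappa^2}{2s^2}.
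$$

Consequently,

$$
\theta(0)<\theta_\star<\theta_{\rm Q}\qquad\text{whenever }\kappa>0.
$$

The graph algorithm cannot make this truncation, because it needs the whole exponential to cancel the norms.

For equal means the loss is a universal constant. Substituting $x=s\beta^2$ in (2) gives

$$
\theta_\star^2=\frac{t^2}{2s}+\lambda_\star\frac{r\kappa^2}{2s^2},\qquad\lambda_\star=\max_{x>0}\frac{x^2}{2(e^x-1)}=0.3238\ldots,
$$

with the maximum at $x=1.5936\ldots$. The optimally tuned algorithm thus needs $1/\lambda_\star\approx3.09$ times as many labels as the quadratic statistic to reach the same error.

## 5. Concluding Remarks

Within Assumption 2, tuning a function $f$ and an exponent $\alpha$ reduces to the one-dimensional maximization (2). Three cases are outside the lower bound.

First, the rigidity comes from $t\neq0$, and we make no claim for equal traces. Second, the bound on the logarithmic slope excludes sparse graphs and bandwidths $\sigma^2\ll p^{-1/2}$. Third, our argument needs an exceptional set in (b). If $\alpha=-1$ and $\varphi$ is the sum of a linear function and a function of period $2|t|$, the norm term (7) below also cancels. We do not determine the accuracy of such kernels.

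## Appendix A. Preliminaries

Write $\psi_i=\psi(x_i)$, $\xi_{ij}=x_i^{\mathsf T}x_j/\sqrt p$ and $t_\pm=t_0\pm t$. Then

$$
u_{ij}:=\sqrt p\,\big(\|x_i-x_j\|^2/p-\tau_p\big)=\psi_i+\psi_j-2\xi_{ij}.
$$

Let $R=(\log p)^{2/3}$, so that $e^{BR}=p^{o(1)}$. For a large constant $B_1$, call $x$ *regular* if

$$
|\psi(x)|\le R,\qquad|\mu^{\mathsf T}x|\le R,\qquad|x^{\mathsf T}Cx/p-s_p|\le R/\sqrt p,\qquad|x^{\mathsf T}\Delta x|\le B_1\sqrt p.
$$

By Gaussian tail bounds and the Hanson–Wright inequality, with high probability all the $x_i$ are regular and $|\xi_{ij}|\le R$ for all $i\ne j$. With high probability we also have $\|[x_1,\dots,x_n]\|^2\le Bp$. Deterministic estimates below are understood on these events.

We write $X_j\approx Y_j$ if $\max_je^{-B|\psi_j|}|X_j-Y_j|\to0$ in probability for some $B$. A *group* is the set of labelled, or of unlabelled, indices of one class.

**Lemma 5.** *Let $\mathcal F$ be an equicontinuous family of functions on $\mathbb R^2$, bounded in absolute value by $Be^{B(|\psi|+|\xi|)}$. For each group $I$ of class $y$, in probability,*

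$$
\max_i\sup_{F\in\mathcal F}\Big|\frac1{|I|}\sum_{j\in I\setminus\{i\}}F(\psi_j,\xi_{ij})-\mathbb EF(t_y+\sqrt{2s}Z,\sqrt sZ')\Big|\to0.
$$

*Proof.* Fix $F$ and condition on a regular $x_i$. The summands are i.i.d. The variable $\xi_{ij}$ is Gaussian with mean $o(1)$ and variance $s+o(1)$, and $\psi_j$ tends in law to $\mathcal N(t_y,2s)$ by Lindeberg's theorem.

Write $x_j=y\mu+C_y^{1/2}z$. Then $\xi_{ij}$ depends on $z$ along one direction only, and resampling that coordinate changes $\psi_j$ by $O_P(p^{-1/2})$. The two limits are therefore independent. All exponential moments of $(\psi_j,\xi_{ij})$ are eventually bounded, so the conditional mean of $F$ converges, uniformly over regular $x_i$.

By the fourth moment inequality, a fixed deviation from this mean has probability $O(p^{-2})$. This allows a union bound over $i$. Finally, by the Arzelà–Ascoli theorem, $\mathcal F$ is totally bounded for the norm $\sup|F|e^{-(B+1)(|\psi|+|\xi|)}$. Uniformity in $F$ follows. ∎

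The next lemma uses the classical combination of Hermite expansions with Schur's product theorem. For a function $F_j$, set

$$
\|F_j\|_*^2=\mathbb EF_j(2\sqrt sZ)^2,\qquad\bar F_j=\mathbb E_ZF_j\Big(Z\sqrt{x_j^{\mathsf T}Cx_j/p}\Big).
$$

The centering $\bar F_j$ does not depend on $y_0$.

**Lemma 6.** *With high probability over the training data, for all functions $F_1,\dots,F_n$ and both values of $y_0$,*

$$
\mathbb E_{x_0}\Big(\sum_j\big(F_j(\xi_{0j})-\bar F_j\big)\Big)^2\le B\sum_j\|F_j\|_*^2.
$$

*Proof.* The vector $(\xi_{0j})_j$ is Gaussian, with means $o(1)$, variances $s+o(1)$ and a correlation matrix $\Sigma$ of bounded norm. Schur's theorem gives $\|\Sigma^{\circ k}\|\le\|\Sigma\|$ for every entrywise power $k\geq1$. Expanding each $F_j$ in Hermite polynomials of the standardized variable, we obtain

$$
\operatorname{Var}\sum_jF_j(\xi_{0j})\le\|\Sigma\|\sum_j\operatorname{Var}F_j(\xi_{0j})\le B\sum_j\|F_j\|_*^2.
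$$

The mean and variance of $\xi_{0j}$ differ from those defining $\bar F_j$ by $y_0\mu^{\mathsf T}x_j/\sqrt p$ and $y_0x_j^{\mathsf T}\Delta x_j/p$. Differentiating the Gaussian density in its two parameters gives

$$
|\mathbb E_{x_0}F_j(\xi_{0j})-\bar F_j|\le Bp^{-1/2}(1+|\mu^{\mathsf T}x_j|)\|F_j\|_*.
$$

We conclude by the Cauchy–Schwarz inequality, since $\sum_j(\mu^{\mathsf T}x_j)^2\le Bp$. ∎

For fixed $\beta\in\mathbb R$, let $k(\xi)=e^{-s_p\beta^2/2}(e^{\beta\xi}-1)/\beta$, read as $\xi$ when $\beta=0$. Define

$$
S(x)=\frac{\sqrt p}n\sum_{l\in L}\tilde y_l\,k\Big(\frac{x^{\mathsf T}x_l}{\sqrt p}\Big)-\frac{\beta\operatorname{tr}C\Delta}{2\sqrt p}.
$$

**Lemma 7.** *Given $y_0=y$ and the training data, the law of $(\psi_0,S(x_0))$ converges weakly, in probability, to $\mathcal N(t_y,2s)\otimes\mathcal N(ym_\beta,v_\beta)$. For $k(\xi)=\xi+\beta\xi^2/2$, the same holds with $q+(s+s^2\beta^2/2)/r$ in place of $v_\beta$.*

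*Proof.* Fix a regular $x$ and average over the labelled data. The Gaussian moment generating function shows that the normalized sum in $S(x)$ has mean

$$
\frac{\sqrt p}\beta\,e^{\beta^2(x^{\mathsf T}Cx/p-s_p)/2}\sinh\Big(\frac{\beta\mu^{\mathsf T}x}{\sqrt p}+\frac{\beta^2x^{\mathsf T}\Delta x}{2p}\Big).
$$

The variance is computed in the same way. Uniformly over regular $x$,

$$
\mathbb ES(x)=\mu^{\mathsf T}x+\frac{\beta(x^{\mathsf T}\Delta x-\operatorname{tr}C\Delta)}{2\sqrt p}+o(1+|\mu^{\mathsf T}x|),\qquad\operatorname{Var}S(x)\to v_\beta-q.\tag{5}
$$

Likewise, $\operatorname{Cov}(S(x),S(x'))\to0$ for regular $x,x'$ with $x^{\mathsf T}C_\pm x'/p\to0$. The summands are independent with bounded fourth moments, so Lyapunov's theorem applies jointly to $S(x)$ and $S(x')$.

Now draw $x,x'$ independently from class $y$. As in Lemma 5, $(\psi(x),\mu^{\mathsf T}x)$ tends in law to $\mathcal N(t_y,2s)\otimes\mathcal N(ym,q)$. The variable $(x^{\mathsf T}\Delta x-\operatorname{tr}C\Delta)/\sqrt p$ has mean $y\kappa+o(1)$ and variance $O(p^{-1/2})$.

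Therefore $(\psi(x),S(x))$ and $(\psi(x'),S(x'))$ converge jointly to independent copies of the stated law. For any bounded continuous test function, the conditional expectation given the training data then has the right limiting mean and vanishing variance. This proves the first claim.

For the quadratic $k$, the mean in (5) is unchanged and each $k(\xi)$ has variance $s+s^2\beta^2/2+o(1)$. The rest of the proof is the same. ∎

## Appendix B. Proof of Proposition 1

We first identify the leading term of the scores, and then determine when it vanishes.

### B.1 Step 1: The limiting equation

Normalize $f_p(\tau_p)=1$. Let $g_p=e^{\varepsilon_p\varphi_p}$ and $\gamma_p=(g_p-1)/\varepsilon_p$. These functions converge locally uniformly to $g=e^{\varepsilon\varphi}$ and $\gamma=(g-1)/\varepsilon$, where $\gamma=\varphi$ if $\varepsilon=0$. Moreover, $\gamma_p'\to\gamma'$ almost everywhere, and

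$$
|\gamma_p(u)|+|\gamma_p'(u)|\le Be^{B|u|},\qquad e^{-B_0|u|}\le\frac{g_p(x+u)}{g_p(x)}\le e^{B_0|u|}.\tag{6}
$$

Let $\rho_\pm$ be the density of $\mathcal N(t_\pm,2s)$, and put

$$
\rho=\sum_yc_y\rho_y,\qquad\rho_U=\sum_yc_{[u]y}\rho_y,\qquad\nu=\tfrac12(\rho_+-\rho_-).
$$

Define

$$
G(x)=\mathbb Eg(x+2\sqrt sZ),\qquad\Gamma(x)=\mathbb E\gamma(x+2\sqrt sZ),\qquad d(x)=\int G(x+z)\rho(z)\,dz.
$$

Let $\chi=(d^\alpha-1)/\varepsilon$, read as $\alpha\int\Gamma(\cdot+z)\rho(z)\,dz$ if $\varepsilon=0$. The *norm term* is

$$
Q(x)=\int\big[\Gamma(x+z)+G(x+z)\chi(z)\big]\nu(z)\,dz.\tag{7}
$$

Consider the equation

$$
d(x)h(x)=Q(x)+\int G(x+z)h(z)\rho_U(z)\,dz.\tag{8}
$$

After division by $d$, the integral operator has total mass at most $\max_yc_{[u]y}/c_y<1$. By (6), it maps functions of exponential growth to bounded functions. Its Neumann series therefore defines a continuous solution $h$ of exponential growth, and $h\equiv0$ if and only if $Q\equiv0$.

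The next lemma applies to (1) on the graph with or without $x_0$. Let $n_*$ be the number of vertices, minus one, plus $w_p$. Rescale $H$ so that $H_l=(d_l/n_*)^{\alpha_p}\tilde y_l$ on $L$.

**Lemma 8.** *Write $H_j=\tilde y_j+\varepsilon_pV_j$. Then $V_l\approx\tilde y_l\chi(\psi_l)$ on the labelled points and $V_i\approx h(\psi_i)$ on the unlabelled points.*

*Proof.* We have $d_l/n_*=1+\varepsilon_pX_l$, where $X_l=n_*^{-1}\sum_{j\ne l}\gamma_p(u_{lj})$. Lemma 5 and (6) give

$$
X_l\approx\int\Gamma(\psi_l+z)\rho(z)\,dz,\qquad ce^{-B_0|\psi_l|}\le d_l/n_*\le Be^{B_0|\psi_l|}.
$$

Here and below, Lemma 5 is applied to the family of translates by $x\in\mathbb R$, each multiplied by $e^{-B|x|}$. The first claim now follows from

$$
V_l=\tilde y_l\alpha_pX_l\int_0^1(1+z\varepsilon_pX_l)^{\alpha_p-1}dz.
$$

Indeed, this expression converges uniformly for bounded $\psi_l$ and is at most $Be^{B|\psi_l|}$ in absolute value.

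For unlabelled $i\ne j$, let $P_{ij}=W_{ij}/(d_i-w_p)$, and set $P_{ii}=0$. Since $\sum_l\tilde y_l=0$, equation (1) becomes

$$
V_i-\sum_{j\notin L}P_{ij}V_j=\frac{\sum_{l\in L}\big[\gamma_p(u_{il})\tilde y_l+g_p(u_{il})V_l\big]}{d_i-w_p}\approx\frac{Q(\psi_i)}{d(\psi_i)}.
$$

By Lemma 5 and (8), the vector $(h(\psi_i))_i$ satisfies the same approximate equation.

It remains to check stability. Apply Lemma 5 to the family $g_p(x+\psi-2\xi)/g_p(x)$, indexed by $x$ and $p$, and to its product with $e^{B|\psi|}$. With high probability, uniformly in $i$,

$$
\sum_{j\notin L}P_{ij}\le1-c,\qquad\sum_{j\notin L}P_{ij}e^{B|\psi_j|}=O(1).
$$

Hence $(I-P)^{-1}=I+(I-P)^{-1}P$ preserves the relation $\approx0$. This proves the second claim. ∎

Suppose $Q\not\equiv0$. The right side of (8) is the Gaussian convolution of a function of exponential growth, so it is real analytic. Thus $h$ has isolated zeros. Lemma 8 gives $H_0/\varepsilon_p=h(\psi_0)+o_P(1)$, and $\psi_0$ has a Gaussian limit. The conclusion of Proposition 1 follows.

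### B.2 Step 2: Cancellation of the norm term

The following lemma completes the proof.

**Lemma 9.** *For an algorithm of heat type, $Q\equiv0$. Conversely, under (a) or (b), $Q\equiv0$ implies that the algorithm is of heat type.*

*Proof.* We use repeatedly that Gaussian convolution is injective on continuous functions of exponential growth.

*Case $\varepsilon=0$.* Put $\tilde\varphi(x)=\mathbb E\varphi(x+\sqrt{6s}Z)$ and $D(x)=\frac12[\tilde\varphi(x+t_+)-\tilde\varphi(x+t_-)]$. Then

$$
Q=D+\alpha\int D\rho.
$$

If $\varphi$ is linear, this equals $(1+\alpha)t\varphi'(0)$, which vanishes exactly when $\alpha=-1$.

If $\varphi$ is not linear, $\tilde\varphi'$ is continuous and nonconstant, and $Q\equiv0$ forces it to have period $2t$. This is possible for only countably many $t$. Under (a), $\tilde\varphi'$ is monotone, so it is impossible.

*Case $\varepsilon>0$.* Since $\int\nu=0$,

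$$
\varepsilon Q(x)=\int G(x+z)\,d(z)^\alpha\,\nu(z)\,dz.\tag{9}
$$

If $g(u)=e^{-\beta u/2}$ with $\beta\ne0$, this is a nonzero multiple of $\sinh((1+\alpha)\beta t/2)$. It vanishes exactly when $\alpha=-1$. It remains to show that $Q\equiv0$ forces $G$, and hence $g$, to be exponential.

Under (a), we use the single sign change argument of total positivity (Karlin, 1968). If $g$ is log-convex, so is $G$, by Hölder's inequality. If $g$ is log-concave, so is $G$, since convolution preserves log-concavity (Prékopa, 1973). Thus, for each $x$, the ratio $\ell(z)=G(x+z)/G(z)$ is monotone. The density $\nu$ vanishes and changes sign only at $t_0$. The integrand in

$$
\int\big(\ell(z)-\ell(t_0)\big)G(z)d(z)^\alpha\nu(z)\,dz=\varepsilon\big(Q(x)-\ell(t_0)Q(0)\big)=0
$$

therefore has constant sign. So $\ell$ is constant for every $x$, and $G$ is exponential.

For (b), let $N$ be the density of $\mathcal N(0,2s)$ and $\tilde G=G*N$, so that $d(z)=\sum_yc_y\tilde G(z+t_y)$. The function $\tilde G$ is entire. By (6), $|\tilde G(z+\zeta)/\tilde G(z)-1|\le B|\zeta|$ for real $z$ and complex $|\zeta|\le1$. Hence (9) is real analytic in $(t_0,t)$ for each $x$. Either it is not identically zero for some $x$, and its zero set is the required null set, or it vanishes for all $(x,t_0,t)$.

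In the latter case, differentiate in $t$ at $t=0$ and put $x=t_0+w$. This gives

$$
\int G(w+2t_0+z)\,\tilde G(2t_0+z)^\alpha N'(z)\,dz=0\qquad\text{for all }w,t_0.
$$

Thus $G(w+\cdot)\tilde G^\alpha$ has a constant Gaussian convolution and is itself constant. Dividing by the case $w=0$ shows that $G(w+z)/G(z)$ does not depend on $z$. Again $G$ is exponential. ∎

## Appendix C. Proof of Theorem 2

By Proposition 1, it suffices to treat an algorithm of heat type. Write $\varphi(u)=-\vartheta u/2$ with $\vartheta\ne0$, so that $\beta=\varepsilon\vartheta$.

### C.1 Step 1: Removing the test point

From now on, $H$, $d_i$ and $n_*$ refer to the training graph, and $H^+$ is the solution on the graph containing $x_0$. Both solutions are normalized as in Lemma 8.

All off-diagonal weights lie between $p^{-o(1)}$ and $p^{o(1)}$, and they differ from $1$ by at most $\varepsilon_pp^{o(1)}$. Since

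$$
\frac{d_l+W_{0l}}{n_*+1}-\frac{d_l}{n_*}=\frac{W_{0l}-d_l/n_*}{n_*+1},
$$

the difference $X=H^+-H$ is $O(\varepsilon_pp^{-1+o(1)})$ on $L$. For $i\in U$, Lemma 8 gives

$$
\sum_{j=1}^nW_{ij}(X_i-X_j)=W_{i0}(H_0^+-H_i^+)=O(\varepsilon_pp^{o(1)}).
$$

Evaluate this at an index maximizing $|X_i|$ over $U$, and use $\sum_{l\in L}W_{il}\ge p^{1-o(1)}$. We obtain $\|X\|_\infty\le\varepsilon_pp^{-1+o(1)}$. The equation for $H^+_0$ then yields

$$
\hat y_0=\operatorname{sign}\Big(\frac{\sqrt p}{n\varepsilon_p}\sum_{j=1}^nW_{0j}H_j+o_P(1)\Big),\tag{10}
$$

where $H$ is independent of $(x_0,y_0)$.

### C.2 Step 2: Reduction to two statistics

By Lemmas 8 and 9, $H_j\approx\tilde y_j/d(\psi_j)$, where $d(x)=d(0)e^{-\beta x/2}$. For $x\in\mathbb R$, define

$$
F_j^x(\xi)=\gamma_p(x+\psi_j-2\xi)H_j-\gamma(x+\psi_j-2\xi)\frac{\tilde y_j}{d(\psi_j)},\qquad Y(x)=\frac{\sqrt p}n\sum_j\big(F_j^x(\xi_{0j})-\bar F_j^x\big).
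$$

For fixed $A$, dominated convergence and (6) give

$$
\sup_{|x|\le A}\big(\|F_j^x\|_*+\|\partial_xF_j^x\|_*\big)\approx0.
$$

Apply Lemma 6 to $Y(x)$ and $Y'(x)$, and use $n^{-1}\sum_je^{B|\psi_j|}=O_P(1)$. This shows that $\int_{-A}^A(Y^2+Y'^2)\to0$ in probability. Hence $\sup_{|x|\le A}|Y(x)|\to0$ in probability. Since $\psi_0$ is tight, $Y(\psi_0)=o_P(1)$.

We also have the identity

$$
\gamma(x+\psi-2\xi)=\gamma(x+\psi)+\vartheta\,e^{s_p\beta^2/2}e^{-\beta(x+\psi)/2}k(\xi).
$$

Substitute $W_{0j}=1+\varepsilon_p\gamma_p(u_{0j})$ in (10) and use this identity. The factor $e^{-\beta\psi_j/2}$ cancels against $d(\psi_j)$. Apart from $Y(\psi_0)$ and a positive multiple of $\vartheta e^{-\beta\psi_0/2}S(x_0)$, all terms depend on $x_0$ only through $\psi_0$. Therefore

$$
\hat y_0=\operatorname{sign}\big(\vartheta S(x_0)+\Lambda(\psi_0)+o_P(1)\big),\tag{11}
$$

for a function $\Lambda$ determined by $p$ and the training data.

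### C.3 Step 3: Comparison with the Gaussian limit

The function $\Lambda$ may be large and may oscillate rapidly, so we smooth in the norm before using Lemma 7.

Fix $\delta>0$, and let $\zeta$ be independent of the data and uniform on $[-\delta,\delta]$. Put $x_0'=\lambda x_0$, where $\lambda^2=1+\zeta\sqrt p/\operatorname{tr}C$. This rescaling has three properties.

- Given $\zeta$ and $y_0$, the Kullback–Leibler divergence between the laws of $x_0'$ and $x_0$ is $O(\delta^2)$. Their total variation distance is thus $O(\delta)$.
- The difference $S(x_0')-S(x_0)$ tends to zero in probability. Its conditional mean does so by (5), and its conditional variance does so because $\lambda\to1$.
- We have $\psi(x_0')=\psi_0+\zeta\|x_0\|^2/\operatorname{tr}C$. Given a regular $x_0$, this has total variation distance $o(1)$ from $\psi_0+\zeta$.

Using these properties in turn in (11), we get

$$
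1-\mathrm{Err}\le\mathbb E\,J_{y_0}(\psi_0,S(x_0))+O(\delta)+o(1),
$$

where

$$
J_y(\psi,S)=\mathbb P_\zeta\big(y[\vartheta S+\Lambda(\psi+\zeta)]\ge-2\delta\big).
$$

Whatever $\Lambda$ is, $J_y$ takes values in $[0,1]$, is $\delta^{-1}$-Lipschitz in $\psi$, and is monotone in $S$. The convergence in Lemma 7 is uniform over such functions. To see this, divide a large square into cells of side $\eta$. The cell probabilities converge. The oscillation of $J_y$ on a cell has average $O(\eta/\delta+\eta)$ under the limiting law, because the increments in $S$ telescope along each column.

We may therefore replace $(\psi_0,S(x_0))$ by its Gaussian limit, drawn independently of the training data. Under that law, replacing the condition "$\ge-2\delta$" by "$>0$" costs $O(\delta)$. What remains is at most the accuracy of a randomized test between the two laws

$$
\mathcal N(t_0\pm t,2s)\otimes\mathcal N(\pm m_\beta,v_\beta).
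$$

By the Neyman–Pearson lemma, this is at most $\Phi(\theta(\beta))$. Letting $p\to\infty$ and then $\delta\to0$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3

The kernel satisfies Assumption 2 with $\varepsilon_p=1$ and $t_0=0$, so (10) applies. We compute its right side explicitly.

### D.1 Step 1: Expansion of the scores

Put $\omega_i=e^{-\beta\psi_i/2}$ and $\bar\omega=n^{-1}\sum_{i=1}^n\omega_i$. Let $M_{ij}=e^{\beta\xi_{ij}-s_p\beta^2/2}-1$ for $i\neq j$, and $M_{ii}=0$. After multiplying $W$ by a constant, (3) gives

$$
W_{ij}=\omega_i\omega_j(1+M_{ij})\Big(1+\frac{a\beta u_{ij}^2}{2\sqrt p}+O(p^{-1+o(1)})\Big),\qquad i\neq j.\tag{12}
$$

For each group $I$, with high probability,

$$
\max_j\Big(\Big|\frac1n\sum_{i\in I}M_{ij}\Big|+\Big|\frac1n\sum_{i\in I}\omega_iM_{ij}\Big|\Big)\le p^{-1/3}.\tag{13}
$$

Indeed, tilting the law of $x_i$ by $\omega_i$ multiplies its mean and covariance by $(I+\beta C_{y_i}/\sqrt p)^{-1}=I+O(p^{-1/2})$. Given a regular $x_j$, both $M_{ij}$ and $\omega_iM_{ij}$ therefore have mean $O(R/\sqrt p)$. Their eighth moments are bounded, so deviations of order $p^{-1/3}$ have probability $O(p^{-4/3})$. A union bound gives (13).

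It follows that $d_j/n=\omega_j(\bar\omega+O(p^{-1/3}))$. Normalize $H_l=\bar\omega(d_l/n)^{\alpha_p}\tilde y_l$, and put $e_j=\omega_jH_j-\tilde y_j$. Then $e_l=O(p^{-1/3})$ on $L$. The maximum principle and (13) give

$$
\max_{i\in U}|H_i|\le\max_{i\in U}\frac{|\sum_{l\in L}W_{il}H_l|}{\sum_{l\in L}W_{il}}=O(p^{-1/3}).
$$

Thus $\|e\|_\infty\le p^{-1/4}$ with high probability.

For $i\in L\cup\{0\}$, let $S_i$ denote $S(x_i)$ with the term $l=i$ omitted. Tilting by $1+M_{il}$ shifts the limiting mean of $\xi_{il}$ to $\beta s$. Hence Lemma 5 gives

$$
\frac1n\sum_{l\in L\setminus\{i\}}(1+M_{il})u_{il}^2\,\tilde y_l\approx2t(\psi_i-2\beta s).
$$

Substituting $\omega_jH_j=\tilde y_j+e_j$ and using (12), we obtain

$$
Y_i:=\frac{\sqrt p}{\beta n\omega_i}\sum_{j=1}^nW_{ij}H_j\approx T+S_i+at\psi_i+\frac{\sqrt p}{\beta n}\sum_jM_{ij}e_j,\tag{14}
$$

where

$$
T=\frac{\sqrt p}{\beta n}\sum_je_j+\frac{\beta\operatorname{tr}C\Delta}{2\sqrt p}-2a\beta st
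$$

does not depend on $i$.

For $i=0$, apply Lemma 6 with $F_j(\xi)=e_j(e^{\beta\xi-s_p\beta^2/2}-1)$. Here $\|F_j\|_*=O(p^{-1/4})$ and $\bar F_j=O(Rp^{-3/4})$, so the last term of (14) is $o_P(1)$. By (10),

$$
\hat y_0=\operatorname{sign}\big(T+S(x_0)+at\psi_0+o_P(1)\big).\tag{15}
$$

### D.2 Step 2: The offset

Since $W$ is symmetric, $\sum_{i,j}W_{ij}(H_i-H_j)=0$. The rows with $i\in U$ vanish by (1), so $\sum_{l\in L}\sum_jW_{lj}H_j=\sum_{l\in L}d_lH_l$. In terms of the $Y_l$, this reads

$$
\frac1n\sum_{l\in L}\omega_lY_l=\frac{\bar\omega\sqrt p}{\beta n}\sum_{l\in L}\tilde y_l\,(d_l/n)^{b/\sqrt p}=-\frac{bt}2\,\bar\omega+o_P(1).\tag{16}
$$

The last equality uses $\sum_l\tilde y_l=0$ and $\log(d_l/n)=\log\bar\omega-\beta\psi_l/2+o(1)$.

Insert (14) in the left side of (16). By (13), the last term of (14) contributes $O(p^{1/2-1/3-1/4})=o(1)$.

We may also replace each $S_l$ by its conditional mean given $x_l$. Indeed, for regular vectors, the centered variables have bounded variance by (5). For $l\ne l'$, their conditional covariance given $(x_l,x_{l'})$ tends to zero in probability, as in Lemma 7; the terms involving $\xi_{ll'}$ have second moment $O(1/p)$. The weighted average of the centered variables, restricted to regular $x_l$, thus tends to zero in $L^2$.

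In class $y$ we have $\mathbb E\omega\to e^{s\beta^2/4-y\beta t/2}$. Under the law tilted by $\omega$, the mean of $\psi$ tends to $yt-\beta s$, and the mean of the first expression in (5) tends to $ym_\beta$. By the law of large numbers, (16) shows that $T$ converges in probability to the solution $T_\infty$ of

$$
\sum_yc_{[l]y}\,e^{-y\beta t/2}\big(T_\infty+y(m_\beta+at^2)-a\beta st\big)=-\frac{bt}2\sum_yc_y\,e^{-y\beta t/2}.
$$

The choice (4) makes $T_\infty=0$.

By Lemma 7, the argument of the sign in (15) then tends in law, given $y_0$, to

$$
\mathcal N\big(y_0(m_\beta+at^2),\;v_\beta+2a^2st^2\big).
$$

This gives the stated error. For $a=v_\beta/(2sm_\beta)$, the mean is $y_0(v_\beta/m_\beta)\theta(\beta)^2$ and the standard deviation is $(v_\beta/m_\beta)\theta(\beta)$, so the error is $\Phi(-\theta(\beta))$. ∎

## References

K. Avrachenkov, P. Gonçalves, A. Mishenin and M. Sokol. Generalized optimization framework for graph-based semi-supervised learning. *SIAM International Conference on Data Mining*, 2012.

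X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices: Theory and Applications*, 2, 2013.

R. Couillet and F. Benaych-Georges. Kernel spectral clustering of large dimensional data. *Electronic Journal of Statistics*, 10, 2016.

N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Annals of Statistics*, 44, 2016.

A. Kammoun and R. Couillet. Covariance discriminative power of kernel clustering methods. *Electronic Journal of Statistics*, 17, 2023.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

B. Landa, R. R. Coifman and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792, 2019.

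Z. Liao and R. Couillet. Inner-product kernels are asymptotically equivalent to binary discrete kernels. arXiv preprint, 2019.

X. Mai and R. Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. *Journal of Machine Learning Research*, 19, 2018. arXiv:1711.03404.

X. Mai and R. Couillet. Consistent semi-supervised graph regularization for high dimensional data. *Journal of Machine Learning Research*, 22(94), 2021. arXiv:2006.07575.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

H. Tiomoko Ali, A. Kammoun and R. Couillet. Random matrix-improved kernels for large dimensional spectral clustering. *IEEE Statistical Signal Processing Workshop*, 2018.

X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *International Conference on Machine Learning*, 2003.
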